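# The exact recovery range of the springback penalty under the restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The springback penalty $\|x\|_1-\frac\alpha2\|x\|_2^2$ of An, Wu and Yuan is known to recover $s$-sparse signals when $\delta_{3s}+3\delta_{4s}<2$ and $\alpha\|x\|_2/\sqrt s$ lies below a constant smaller than $0.37$. The known error bound is of square-root type. We determine the largest possible constant as an explicit function $\kappa(t,\delta)$ of a bound $\delta$ on the restricted isometry constant of order $\lceil ts\rceil+1$. This is done for every $\delta<\sqrt{1-1/t}$ when $t\ge4$, and for every such $\delta\ge3/11$ when $t\ge4/3$. Below $\kappa$, the error is linear in the noise level and in the distance to sparsity. Above $\kappa$, exact recovery can fail for every large $s$. We also find the exact range of $\alpha$, stated in terms of the signal, in which the difference-of-convex algorithm recovers the signal.

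**Keywords.** compressed sensing, springback penalty, restricted isometry property, sharp threshold, difference-of-convex algorithm

## 1 Introduction

Compressed sensing seeks a signal $\bar x\in\mathbb R^n$ from measurements
$$b=A\bar x+e,\qquad \|e\|_2\le\tau,$$
where $A\in\mathbb R^{m\times n}$ and $m<n$. The signal is assumed to be close to its best $s$-sparse approximation $\bar x_s$. We write $\sigma=\|\bar x-\bar x_s\|_1$ and $\Omega=\{x:\|Ax-b\|_2\le\tau\}$.

Basis pursuit minimizes $\|x\|_1$ over $\Omega$. Its error is $O(\tau+\sigma/\sqrt s)$ when the restricted isometry constants $\delta_k$ of $A$ are small [5]. Cai and Zhang [4] found the sharp condition for this: for $t\ge4/3$, it is $\delta_{ts}<\sqrt{1-1/t}$.

Non-convex penalties are used to reduce the bias of the $\ell_1$ norm. Recovery guarantees are available for penalties that are nondecreasing in each $|x_i|$ [6, 11], for $\ell_1-\ell_2$ [8], and for $\ell_1^2-\eta\ell_2^2$ [13]. An, Wu and Yuan [2] introduced the springback model
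$$\min_{x\in\Omega}\ \mathcal R_\alpha(x):=\|x\|_1-\frac\alpha2\|x\|_2^2,\qquad\alpha>0. \tag{1.1}$$
Its penalty is neither monotone nor homogeneous, so those results do not cover it. The main theorem of [2] (Theorems 3.1 and 4.1 there) assumes that $\delta_{3s}+3\delta_{4s}<2$ and that the solution $x$ satisfies
$$\frac{\alpha\|x\|_2}{\sqrt s}\le\frac{\sqrt{3(1-\delta_{4s})}-\sqrt{1+\delta_{3s}}}{\sqrt{1-\delta_{4s}}+\sqrt{1+\delta_{3s}}}. \tag{1.2}$$
It concludes that
$$\|x-\bar x\|_2\lesssim\sqrt{(\sqrt s\,\tau+\sigma)/\alpha}. \tag{1.3}$$
The right-hand side of (1.2) is at most $(\sqrt3-1)/2$. The closest later result we know is [3, Proposition 3.1]. It gives (1.3) when $\delta_{5s}<0.6$, with a bound on $\alpha\|x\|_2/\sqrt s$ that is at most $1/2$. Since $\alpha$ measures how far the model departs from basis pursuit, one would like to know how large it can really be.

We answer this question. The right-hand side of (1.2) is replaced by a function $\kappa(t,\delta)$ that cannot be increased, and (1.3) is replaced by $O(\tau+\sigma/\sqrt s)$. The function $\kappa$ is positive up to the Cai–Zhang threshold, and $\kappa^2\sim2t/\delta$ as $\delta\to0$. For $t=4$ and $\delta=1/3$, it is about $4.55$, whereas (1.2) gives about $0.13$.

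The proof has two parts. We first show that, at a suitable scale, every vector near the kernel of $A$ satisfies an inequality that is a sum over coordinates. We then compare that inequality with the penalty one coordinate at a time.

Section 2 develops the first part. Section 3 treats sparse signals and proves sharpness, and Section 4 treats nearly sparse signals. Section 5 studies the difference-of-convex algorithm (DCA), and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

For an index set $E$, the vector $z_E$ agrees with $z$ on $E$ and vanishes elsewhere. The set $S$ consists of $s$ indices carrying the largest entries of $\bar x$ in magnitude, so $\bar x_s=\bar x_S$. The constant $\delta_k$ is the least number such that
$$(1-\delta_k)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta_k)\|z\|_2^2$$
for all $k$-sparse $z$.

Throughout the paper, $t$ and $\delta$ satisfy
$$t\ge\tfrac43,\qquad 0<\delta<\sqrt{1-1/t},\qquad\text{and}\quad t\ge4\ \text{ if }\ \delta<\tfrac3{11}. \tag{2.1}$$
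We set
$$k=\lceil ts\rceil+1,\qquad q=\frac{2\delta}{1+\delta},\qquad u=1-q,\qquad \nu=\frac tq .$$
Note that $4u/q^2=(1-\delta^2)/\delta^2$. The letter $C$ denotes positive constants that depend only on $t$ and $\delta$ and may change from line to line.

### 2.2 Admissible points

The model (1.1) has no global minimizer. Indeed, if $0\ne d\in\ker A$, then $\bar x+rd\in\Omega$ and $\mathcal R_\alpha(\bar x+rd)\to-\infty$ as $r\to\infty$. The recovery proofs in [2] use only the following property of a solution, and we read the theorems there in this sense.

**Definition 2.1.** A point $x$ is *admissible* if $x\in\Omega$ and $\mathcal R_\alpha(x)\le\mathcal R_\alpha(\bar x)$.

Existence can be restored by a side constraint, as is customary in non-convex estimation [9]. If $r\ge\|\bar x\|_2$, then
$$\min\{\mathcal R_\alpha(x):x\in\Omega,\ \|x\|_2\le r\} \tag{2.2}$$
has a minimizer, and all its minimizers are admissible.

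### 2.3 A rounding inequality

The first lemma is the pipage rounding argument of Ageev and Sviridenko [1]. For convex $f$, it also follows from the sparse representation of a polytope in [4, 12].

**Lemma 2.1.** *Let $a>0$ and $\|z\|_\infty\le a$. Let $f$ be convex along every line with a 2-sparse direction. Then there is $z'$, supported in $\operatorname{supp}(z)$, with*
$$\|z'\|_1=\|z\|_1,\qquad\|z'\|_\infty\le a,\qquad\|z'\|_0\le\lceil\|z\|_1/a\rceil,\qquad f(z')\ge f(z).$$

*Proof.* Suppose $|z_i|,|z_j|\in(0,a)$ with $i\ne j$. Vary these two magnitudes within $[0,a]$, keeping their sum and the signs fixed. At one end of the resulting segment, $f$ is at least $f(z)$, and fewer magnitudes lie in $(0,a)$. Repeat until at most one such magnitude remains. ∎

The next lemma, for $p=q/2$ and $F=\emptyset$, is essentially the central estimate of [4]. Larger values of $p$ make room for the additional set $F$, which we need when $\delta$ is small.

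**Lemma 2.2.** *Let $\delta_k\le\delta$ and $\|Aw\|_2\le\epsilon\|w\|_2$ with $\epsilon\le1$. Let $H,E,F$ partition $\{1,\dots,n\}$, with $\|w_E\|_\infty\le1$. For $p\in[q/2,q]$, put*
$$\mu=p\|w_E\|_1,\qquad\beta=\frac{q-p}{p(1+q-2p)}.$$
*If $|H|+\mu\le k$ and $|H|+|F|+\beta\mu\le k$, then*
$$u\|w_H\|_2^2+(2p-q)\|w_E\|_2^2-q\|w_F\|_2^2\le\mu+3\epsilon\|w\|_2^2. \tag{2.3}$$

*Proof.* The quadratic form $Q(z)=\|z\|_2^2-\|Az\|_2^2/(1+\delta)$ satisfies $0\le Q(z)\le q\|z\|_2^2$ on $k$-sparse vectors. In particular, it is convex along 2-sparse directions.

Put $y=w_H+pw_E$ and $z=y-qw$. The function
$$f(\zeta)=Q\big(w_H+(2p-q)w_E+\zeta\big)-Q\big(uw_H-qw_F-\zeta\big)$$
is affine, and $f((q-p)w_E)=Q(y)-Q(z)$. Apply Lemma 2.1 to $(q-p)w_E$ with $a=1+q-2p$. The resulting vector $\zeta$ has at most $\lceil\beta\mu\rceil$ nonzero entries, so the argument of the second $Q$ is $k$-sparse. Therefore
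$$Q(y)-Q(z)\le Q(w_H+y'),\qquad y'=(2p-q)w_E+\zeta .$$
The vector $y'$ is supported in $E$, with $\|y'\|_\infty\le1$ and $\|y'\|_1\le\mu$. Apply Lemma 2.1 again, now to $y'$ and $Q(w_H+\cdot)$ with $a=1$. It gives $y''$ such that $w_H+y''$ is $k$-sparse and $\|y''\|_2^2\le\mu$. Hence
$$Q(y)-Q(z)\le q\big(\|w_H\|_2^2+\mu\big). \tag{2.4}$$

On the other hand, $y-z=qw$ gives
$$\frac{Q(y)-Q(z)}q=(1+u)\|w_H\|_2^2+(2p-q)\|w_E\|_2^2-q\|w_F\|_2^2-\frac{\langle Aw,A(y+z)\rangle}{1+\delta}.$$
We have $y+z=(2p-q)w+[2(1-p)w_H-2pw_F]$. The vector in brackets is $k$-sparse and has norm at most $2\|w\|_2$. Thus the last fraction is at most $\|Aw\|_2^2+2\|Aw\|_2\|w\|_2\le3\epsilon\|w\|_2^2$. Together with (2.4), this proves (2.3). ∎

### 2.4 A separable inequality near the kernel

For $0\le p\le q$, define
$$\psi_p(y)=\begin{cases}(2p-q)y^2-2p|y|,&|y|\le1,\\ uy^2-1,&|y|\ge1.\end{cases}$$
Both expressions equal $-q$ at $|y|=1$.

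**Proposition 2.1.** *There is $\epsilon_0>0$, depending only on $t$ and $\delta$, with the following property. Let $\delta_k\le\delta$, $v\ne0$ and $\|Av\|_2\le\epsilon\|v\|_2$, where $0<\epsilon\le\epsilon_0$. For a level $\ell>0$ and $w=v/\ell$, consider the inequalities*
$$\|w\|_2^2\le Cs,\qquad\sum_{i\in S}\psi_{p'}(w_i)+\sum_{i\notin S}\psi_p(w_i)\le-(t-C\epsilon)s. \tag{2.5}$$

*(i) They hold with $p'=p=q/2$ at some level $\ell_0$.*

*(ii) If $t\ge4$ and $q\le3/7$, they also hold with $p'=0$ and $p=5q/6$ at some level $\ell_1\ge\ell_0$.*

*Proof.* (i) Take $\epsilon_0<\sqrt{1-\delta}$, so that $\|v\|_0>k$. Start with $\ell$ near zero, $H=\operatorname{supp}(v)$, $E=H^c$ and $F=\emptyset$. Increase $\ell$. Whenever it reaches $|v_i|$, move $i$ from $H$ to $E$, one index at a time.

The count $|H|+\mu$, where $\mu=p\|w_E\|_1$, starts above $k$ and tends to zero. It is continuous between moves and drops by at most one at each move. We can therefore stop with
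$$k-1\le|H|+\mu\le k. \tag{2.6}$$
At that moment $|w_i|\ge1$ on $H$ and $|w_i|\le1$ elsewhere. Since $\beta=1$ for $p=q/2$, Lemma 2.2 gives
$$u\|w_H\|_2^2\le\mu+3\epsilon\|w\|_2^2. \tag{2.7}$$
Also $\|w_E\|_2^2\le\|w_E\|_1=2\mu/q$. If $\epsilon_0\le u/6$, it follows that $\|w\|_2^2\le2k(1/u+2/q)\le Cs$.

The sum in (2.5) equals the left-hand side of (2.3) minus $|H|+2\mu$. It is therefore at most $-(|H|+\mu)+C\epsilon s$. Now use (2.6) and $k-1\ge ts$.

(ii) By (2.6) and (2.7), $u|H|\le k-|H|+C\epsilon s$. Since $u\ge4/7$ and $k\ge4s$, we get
$$k-|H|\ge\tfrac{16}{11}s-C\epsilon s\ge\tfrac{25}{18}s, \tag{2.8}$$
after decreasing $\epsilon_0$ if necessary. The integer $k-|H|$ is thus at least two, so (2.6) gives $2\mu\ge k-|H|$. Hence $\|w_E\|_1=2\mu/q>3s$.

Now move $E\cap S$ to $F$, and change $p$ from $q/2$ to $5q/6$. The first change retains at least two thirds of $\|w_E\|_1$. The second multiplies $p$ by $5/3$. So $|H|+\mu$ does not decrease.

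If this count exceeds $k$, resume increasing $\ell$ until (2.6) holds again. An index leaving $H$ now goes to $F$ if it belongs to $S$, and to $E$ otherwise. Neither $|H|$ nor $\|w\|_2$ increases, so (2.8) and $\|w\|_2^2\le Cs$ remain true. Moreover, $\beta=1/(5-10q/3)\le7/25$, and hence
$$|F|+\beta\mu\le s+\tfrac7{25}(k-|H|)\le k-|H|.$$
Lemma 2.2 applies, and (2.5) follows as in (i). ∎

## 3 The springback model for sparse signals

We first define the threshold and prove the scalar inequalities behind it. We then prove the recovery guarantee and show that the threshold cannot be increased.

### 3.1 The threshold

For $0\le\lambda\le1/2$, put
$$X(\lambda)=\min\Big\{4,\ \frac{2u}{(1-\lambda)(q+u\lambda)}\Big\},\qquad\Phi(\lambda,X)=(\nu-2)(2-\lambda X)X+(\nu-1)\lambda^2X^2.$$

**Definition 3.1.** The *recovery threshold* $\kappa=\kappa(t,\delta)>0$ is given by
$$\kappa^2=\begin{cases}\displaystyle\min_{0\le\lambda\le1/2}\Phi(\lambda,X(\lambda)),&\delta<1/2,\\[2mm] \dfrac{t-1}{\delta^2}-t,&\delta\ge1/2.\end{cases}$$

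Both expressions are positive under (2.1), because $\nu>2$ when $\delta<1/2$. For such $\delta$, the quadratic $\Phi(\cdot,4)$ is minimized at $\lambda_0$, where
$$\lambda_0=\frac{\nu-2}{2(\nu-1)},\qquad\Phi(\lambda_0,4)=\frac{4\nu(\nu-2)}{\nu-1}. \tag{3.1}$$
The second entry in $X(\lambda)$ is at least $8u^2$. So for $\delta\le3-2\sqrt2$ we have $X\equiv4$, and $\kappa^2=4\nu(\nu-2)/(\nu-1)$.

To each $\lambda\in(0,1/2]$ we attach the numbers $X=X(\lambda)$,
$$h=\lambda X,\qquad\gamma=2-(1-\lambda)h=\max\Big\{1+(1-2\lambda)^2,\ \frac{2q}{q+u\lambda}\Big\}. \tag{3.2}$$
As $\lambda$ increases, $\gamma$ decreases continuously from $2$. Hence $h=(2-\gamma)/(1-\lambda)$ increases continuously from $0$ to $h_*:=X(1/2)/2\le2$. We also have
$$\max\{1,2q\}\le\gamma<2,\qquad X-h\le u\gamma/q, \tag{3.3}$$
and the last inequality is an equality when $X<4$. For real $\xi$ and $\bar\xi$, define
$$g(\xi,\bar\xi)=2|\bar\xi|-2|\xi|+(2-\gamma)\xi^2-h\bar\xi^2,\qquad M=\begin{cases}2+\gamma-h,&\delta<1/2,\\ \gamma/q+1/X,&\delta\ge1/2.\end{cases}$$

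**Lemma 3.1.** *For every $\lambda\in(0,1/2]$, the following hold.*

*(a) $g(y,0)\le\frac\gamma q\psi_p(y)$ whenever $0\le p\le q/\gamma$.*

*(b) $g(\xi,\bar\xi)\le\frac\gamma q\psi_{p'}(\xi-\bar\xi)+M$ for $p'=0$. If $\gamma\ge6/5$, this also holds for $p'=q/2$.*

*(c) $X(\gamma\nu-M)\ge\kappa^2$.*

*Proof.* (a) We may take $y\ge0$. For $y\le1$, the right-hand side minus the left-hand side is $2(1-p\gamma/q)(y-y^2)\ge0$. For $y\ge1$, it is $(y-1)\big(\frac\gamma q(y+1)-2y\big)$, which is nonnegative because $\gamma\ge2q$.

(b) By symmetry, take $\xi\ge0$, and put $y=|\xi-\bar\xi|$. Expanding gives
$$g(\xi,\bar\xi)+hy^2=\begin{cases}2y-2h\xi y-\lambda h\xi^2,&\bar\xi\ge\xi,\\ -2y+2h\xi y-\lambda h\xi^2,&0\le\bar\xi\le\xi,\\ 2y+2h\xi(y-2/h)-\lambda h\xi^2,&\bar\xi\le0.\end{cases}$$
Maximizing each expression over $\xi\ge0$, we obtain
$$g(\xi,\bar\xi)\le G(y)-hy^2,\qquad G(y)=\max\big\{Xy^2-2y,\ 2y+X(y-2/h)_+^2\big\}.$$
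It remains to show that $\Delta:=G(y)-hy^2-\frac\gamma q\psi_{p'}(y)\le M$.

Suppose first that $\delta<1/2$. Then $q/u<2$, and $(1-\lambda)(2+\lambda)\le2$ gives $X\ge1$. For $y\le1$ we have $G(y)=2y$, since $X\le4$ and $h\le2$.

- If $p'=0$, then $\Delta=2y+(\gamma-h)y^2$. This increases on $[0,1]$ because $\gamma-h\ge-1$.
- If $p'=q/2$ and $\gamma\ge6/5$, then $\Delta=(2+\gamma)y-hy^2$. This increases on $[0,1]$ because $2h\le4(2-\gamma)\le2+\gamma$.

In both cases the value at $y=1$ is $M$. For $y\ge1$, (3.3) gives $\frac\gamma q\psi_{p'}(y)\ge(X-h)(y^2-1)-\gamma$. Since $2/h\ge1$ and $1\le X\le4$,
$$\Delta\le\gamma-h+\max\{X-2y,\ 2y-2X(y-1)\}\le M.$$

Now suppose that $\delta\ge1/2$. Then $q/u\ge2$, so $X\le2$ and $X-h=u\gamma/q$. For both values of $p'$, we have $\psi_{p'}(y)\ge uy^2-1$ for all $y$. Hence $\Delta\le\gamma/q+G(y)-Xy^2$. The first branch of $G(y)-Xy^2$ is nonpositive. The second equals $2y-Xy^2\le1/X$ on $[0,2/h]$, and beyond $2/h$ it is affine with slope $2-4/\lambda<0$. So again $\Delta\le M$.

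(c) If $\delta<1/2$, substituting (3.2) gives $X(\gamma\nu-M)=\Phi(\lambda,X)\ge\kappa^2$. If $\delta\ge1/2$, then
$$X(\gamma\nu-M)=\frac{4u(t-1)}{(1-\lambda)(q+u\lambda)^2}-1\ge\frac{4u(t-1)}{q^2}-1=\kappa^2,$$
because $u\le q/2$ and $(1-\lambda)(1+\lambda/2)^2\le1$. ∎

### 3.2 Recovery guarantee

**Theorem 3.1 (sparse signals).** *Assume (2.1) and $\delta_k\le\delta$. Let $\bar x$ be $s$-sparse, and let $x$ be an admissible point such that*
$$\alpha^2\|x\|_2^2\le(\kappa^2-\eta)s \tag{3.4}$$
*for some $\eta>0$. Then*
$$\|x-\bar x\|_2\le C\tau/\eta .$$
*In particular, $x=\bar x$ when $\tau=0$.*

*Proof.* Multiplying $x,\bar x,b,\tau$ by $\alpha$, we may assume $\alpha=1$. Put $v=x-\bar x$. Suppose that $v\ne0$ and $\|Av\|_2\le\epsilon\|v\|_2$, where $0<\epsilon\le\epsilon_0$.

We begin by choosing a level. To any level $\ell>0$, associate the unique $\lambda\in(0,1/2]$ for which $h=\min\{\ell,h_*\}$. The corresponding $\gamma$ is nonincreasing in $\ell$. Let $\ell_0$ be the level in Proposition 2.1(i).

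- If $\gamma\ge6/5$ at $\ell_0$, take $\ell=\ell_0$ and $p'=p=q/2$.
- Otherwise, (3.2) gives $4q/(1+q)<6/5$. Thus $q<3/7$, that is, $\delta<3/11$, and $t\ge4$ by (2.1). Take $\ell=\ell_1$, $p'=0$ and $p=5q/6$ from Proposition 2.1(ii). Since $\ell_1\ge\ell_0$, we still have $\gamma<6/5$, and so $p\le q/\gamma$.

In both cases (2.5) holds, and Lemma 3.1 applies with these values of $p$ and $p'$.

Put $\xi=x/\ell$, $\bar\xi=\bar x/\ell$ and $w=\xi-\bar\xi$. Admissibility gives $2\|\bar\xi\|_1-2\|\xi\|_1\ge\ell(\|\bar\xi\|_2^2-\|\xi\|_2^2)$. As $h\le\ell$, we obtain
$$\sum_ig(\xi_i,\bar\xi_i)\ge-\frac{\ell-(1-\lambda)h}{\ell^2}\|x\|_2^2\ge-\frac{\|x\|_2^2}X. \tag{3.5}$$
The last step is an equality if $\ell=h$. If $\ell>h$, then $\lambda=1/2$ and $X=2h$, and the step follows from $(\ell-h)^2\ge0$.

Since $\bar\xi_i=0$ outside $S$, Lemma 3.1(a), (b) and (2.5) give
$$\sum_ig(\xi_i,\bar\xi_i)\le(M-\gamma\nu+C\epsilon)s. \tag{3.6}$$
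Combining (3.5), (3.6), Lemma 3.1(c) and $X\le4$, we find
$$\|x\|_2^2\ge(\kappa^2-C\epsilon)s. \tag{3.7}$$

Condition (3.4) forces $\eta\le\kappa^2$. We can therefore take $\epsilon=c\eta$, with $c>0$ depending only on $t$ and $\delta$, so that $\epsilon\le\epsilon_0$ and (3.7) contradicts (3.4). For this $\epsilon$ we conclude that $\epsilon\|v\|_2\le\|Av\|_2\le2\tau$. ∎

**Remark 3.1 (choosing $\alpha$ from the data).** An $s$-sparse signal satisfies $\|\bar x\|_2\le r:=(\|b\|_2+\tau)/\sqrt{1-\delta}$. If $\alpha^2r^2\le(\kappa^2-\eta)s$, then Theorem 3.1 applies to every minimizer of (2.2). No check is needed after solving.

### 3.3 On the sharpness of the threshold

As in [7, 4], we use matrices with a one-dimensional kernel. Given $f\ge0$ and $a\ge1$, let
$$d=\big(\sqrt{fs},\ \underbrace{a,\dots,a}_{s-1},\ \underbrace{1,\dots,1}_{N}\big), \tag{3.8}$$
where $N$ is the least nonnegative integer such that $q\|d\|_2^2\ge fs+(a^2-1)(s-1)+k$. As $s\to\infty$,
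$$N/s\to N_*:=\big(u(f+a^2)+t-1\big)/q .$$
Let the rows of $A/\sqrt{1+\delta}$ form an orthonormal basis of $d^\perp$. Then
$$\|Az\|_2^2=(1+\delta)\big(\|z\|_2^2-\langle z,d\rangle^2/\|d\|_2^2\big).$$
By the choice of $N$, the squares of any $k$ entries of $d$ sum to at most $q\|d\|_2^2$. Since $(1+\delta)u=1-\delta$, the Cauchy–Schwarz inequality gives $\delta_k\le\delta$.

**Theorem 3.2 (sharpness).** *Assume (2.1), and let $\alpha,\eta>0$. For every sufficiently large $s$, there are a matrix $A$ of full row rank with $\delta_k\le\delta$, an $s$-sparse $\bar x$, and a vector $x$ such that*
$$Ax=A\bar x,\qquad\mathcal R_\alpha(x)<\mathcal R_\alpha(\bar x),\qquad\alpha^2\max\{\|x\|_2^2,\|\bar x\|_2^2\}\le(\kappa^2+\eta)s .$$

*Proof.* Scale to $\alpha=1$. For $\delta\ge1/2$, take $\bar x$ and $d$ from Proposition 5.1 below, whose proof uses only (3.8). Then $x=\bar x+hd$ works for small $h>0$.

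Let $\delta<1/2$, and choose $\lambda\in(0,1/2]$ with $\Phi(\lambda,X(\lambda))<\kappa^2+\eta$. We use $a=1$, so that $N_*=uf/q+\nu-1$. In both cases below, $x=\bar x+hd$ and
$$D:=\lim_{s\to\infty}\frac{2}{hs}\big(\mathcal R_1(\bar x)-\mathcal R_1(x)\big).$$

*Case 1: $X=X(\lambda)<4$.* Let $h=\lambda X$. Put $\bar x_1=(X-h)\sqrt{fs}$ and $\bar x_2=\dots=\bar x_s=-h$, with all other entries zero. Then
$$D=(2X-h)f-(N_*-1)(2-h),\qquad\frac{\|x\|_2^2}s\to X^2f+N_*h^2=\Phi(\lambda,X)+XD .$$
The last identity follows from $X-h=u\gamma/q$ and $X\gamma=h^2+X(2-h)$. At $f=0$ we have $D\le0$, and the identity shows that $D\to\infty$ as $f\to\infty$. Choose $f$ so that $D$ is positive and sufficiently small.

*Case 2: $X(\lambda)=4$.* By (3.1), $\Phi(\lambda_0,4)<\kappa^2+\eta$. Take $f=0$, $h=4\lambda_0$ and $j\in(\lambda_0,1)$. Let $\lfloor js\rfloor$ of the entries $\bar x_2,\dots,\bar x_s$ equal $4-h$, and let the rest of them equal $-h$. All other entries are zero. Then
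$$D=4j-(\nu-2)(2-h)=4(j-\lambda_0),\qquad\frac{\|x\|_2^2}s\to16j+(\nu-1)h^2=\Phi(\lambda_0,4)+4D .$$
Choose $j$ close to $\lambda_0$.

In both cases, $D>0$ and $\lim\|x\|_2^2/s<\kappa^2+\eta$. The limit of $\|\bar x\|_2^2/s$ is $(X-h)^2f+h^2$ in Case 1 and $j(4-h)^2+(1-j)h^2$ in Case 2. Since $N_*>1$, it does not exceed the limit of $\|x\|_2^2/s$. ∎

Thus $\kappa$ is the largest constant for which Theorem 3.1 holds for all $s$. This remains so if one considers only minimizers of (2.2).

Table 1 compares the allowed values of $\alpha\|x\|_2/\sqrt s$. In each row, the restricted isometry constants of the listed orders are set equal to $\delta$.

**Table 1.** Upper limits for $\alpha\|x\|_2/\sqrt s$, rounded. A dash means no guarantee.

| Result | Order | $\delta=0.1$ | $\delta=1/3$ | $\delta=1/2$ | $\delta=0.8$ |
|---|---|---|---|---|---|
| [2] | $3s$, $4s$ | 0.30 | 0.13 | – | – |
| [3] | $5s$ | 0.42 | 0.24 | 0.10 | – |
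| $\kappa(4,\delta)$ | $4s+1$ | 9.15 | 4.55 | 2.83 | 0.83 |

Theorem 3.1 can also be read as a condition on the matrix. Recovery holds if
$$\delta_{\lceil ts\rceil+1}<\sqrt{\frac{t-1}{t+\alpha^2\|x\|_2^2/s}},$$
provided the right-hand side exceeds $1/2$. As $\alpha\to0$, the right-hand side tends to the Cai–Zhang threshold.

## 4 The springback model for nearly sparse signals

The same threshold governs signals that are not exactly sparse.

### 4.1 Recovery guarantee

**Theorem 4.1 (nearly sparse signals).** *Assume (2.1) and $\delta_k\le\delta$. Let $\bar x\in\mathbb R^n$ be arbitrary, and let $x$ be an admissible point satisfying (3.4). Then*
$$\|x-\bar x\|_2\le C\Big(\frac\tau\eta+\frac{\|\bar x-\bar x_s\|_1}{\eta^2\sqrt s}\Big). \tag{4.1}$$

*Proof.* Let $\alpha=1$ and $v=x-\bar x\ne0$. Suppose that
$$\|Av\|_2\le\epsilon\|v\|_2\qquad\text{and}\qquad\sigma\le\epsilon^2\sqrt s\,\|v\|_2, \tag{4.2}$$
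where $0<\epsilon\le\epsilon_0$. Choose $\ell,\lambda,p,p'$ as in the proof of Theorem 3.1. Inequality (3.5) did not use sparsity, so only (3.6) needs a new argument.

For $i\notin S$, the relations $\xi_i=w_i+\bar\xi_i$ and $2-\gamma\le h$ give
$$g(\xi_i,\bar\xi_i)\le g(w_i,0)+4|\bar\xi_i|+2(2-\gamma)|w_i||\bar\xi_i|. \tag{4.3}$$
By (4.2) and (2.5), $\|\bar\xi_{S^c}\|_1\le C\epsilon^2s$. Since $2-\gamma\le\min\{1,\ell\}$, we also have
$$(2-\gamma)\|\bar\xi_{S^c}\|_\infty\le\frac{(2-\gamma)\|\bar\xi\|_2}{\sqrt s}\le\frac{\|x\|_2+\|w\|_2}{\sqrt s}\le C .$$
These two bounds imply $(2-\gamma)\|\bar\xi_{S^c}\|_2\le C\epsilon\sqrt s$. By the Cauchy–Schwarz inequality, the last two terms of (4.3) sum over $i\notin S$ to at most $C\epsilon s$.

Hence (3.6) and (3.7) hold with a larger $C$. For $\epsilon=c\eta$ with $c$ small, this contradicts (3.4). So one of the inequalities in (4.2) fails, and either failure gives (4.1). ∎

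### 4.2 On the earlier error bound

A square-root bound might seem better than (4.1) when the noise is large. Up to a constant, however, it is a consequence of (4.1).

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, the estimate (1.3) holds with a constant depending only on $t$, $\delta$ and $\eta$.*

*Proof.* Let $\alpha=1$. We have
$$-\tfrac12\kappa^2s\le\mathcal R_1(x)\le\mathcal R_1(\bar x)\le\sigma+\sqrt s\,\|\bar x\|_2-\tfrac12\|\bar x\|_2^2 .$$
Thus $(\|\bar x\|_2-\sqrt s)^2\le(1+\kappa^2)s+2\sigma$, and $\|x-\bar x\|_2\le C\sqrt s+\sqrt{2\sigma}$. So either $\|x-\bar x\|_2^2\le8\sigma$ or $\|x-\bar x\|_2\le2C\sqrt s$. In the second case, multiply this bound by (4.1). ∎

**Remark 4.1.** The hypotheses of [2] imply ours for every $s\ge1$. They give $\delta_{3s+1}\le\delta_{4s}<2/3$ and $\alpha^2\|x\|_2^2<s/2$, while $\kappa(3,2/3)^2=3/2$. The hypotheses of [3] quoted in Section 1 are covered in the same way, since $\kappa(4,0.6)^2=13/3$. In both cases (4.1) holds with absolute constants.

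The argument of [2] can also yield a linear rate when (1.2) holds with a margin, but only within the range (1.2). Its error constants are explicit, whereas we have not optimized ours.

## 5 Computational aspects

The algorithm proposed in [2] for (1.1) is the DCA of [10]:
$$x^{j+1}\in\arg\min_{x\in\Omega}\big\{\|x\|_1-\alpha\langle x^j,x\rangle\big\}. \tag{5.1}$$
Call $x^*$ *critical* if it solves (5.1) with $x^j=x^*$. Since $\mathcal R_\alpha$ is unbounded below on $\Omega$, boundedness of the iterates requires proof. The argument in [2, Section 5.2] uses a bound $\|Ax\|_2\ge c\|x\|_2$ with $c>0$, which fails on $\ker A$.

The threshold for the algorithm has a closed form:
$$\kappa_0^2=\frac{1-\delta^2}{\delta^2}(t-\theta),\qquad\theta=\begin{cases}(1-\delta)/(1+\delta),&\delta\le1/5,\\ 4\delta/(1+\delta),&1/5\le\delta\le1/2,\\ 1/(1-\delta^2),&\delta\ge1/2.\end{cases}$$
The three values of $\theta$ are $u$, $2q$ and $1+q^2/(4u)$. In every case $\theta\ge\max\{u,2q\}$. For $\delta\ge1/2$, we have $\kappa_0=\kappa$.

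### 5.1 Accuracy of the iterates

**Theorem 5.1 (recovery by the DCA).** *Assume (2.1) and $\delta_k\le\delta$. Let $\eta>0$ and $\mathcal E=\tau+\sigma/\sqrt s$. There are $c_0,C_0>0$, depending only on $t,\delta,\eta$, such that the conditions*
$$\alpha^2\|\bar x\|_2^2\le(\kappa_0^2-\eta)s,\qquad\alpha\mathcal E\le c_0\sqrt s$$
*imply the following.*

*(i) Starting from $x^0=0$, every subproblem (5.1) has a solution, and $\|x^j-\bar x\|_2\le C_0\mathcal E$ for all $j\ge1$. Every cluster point of the iterates is critical.*

*(ii) The model (1.1) has a local minimizer within distance $C_0\mathcal E$ of $\bar x$.*

*Proof.* Let $\alpha=1$ and $\psi=\psi_{q/2}$. For $r,y\ge0$, we first show that
$$-qy\le\psi(y),\qquad q|1-r|y\le\psi(y)+\theta+\frac{q^2}{4u}r^2. \tag{5.2}$$
The first inequality follows directly from the definition of $\psi$. For the second, suppose $r\le2$, so that $|1-r|\le1$. The maximum of $qy-\psi(y)$ is $2q$ if $\delta\le1/2$ and $1+q^2/(4u)$ otherwise, and so it is at most $\theta$. If $r\ge2$, use $qry\le uy^2+q^2r^2/(4u)$ together with $uy^2-qy-\psi(y)\le u\le\theta$.

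Next we show that there is $\epsilon=\epsilon(t,\delta,\eta)>0$ with the following property. If $z=0$ or $\|z-\bar x_s\|_2\le\epsilon\sqrt s$, then
$$x\in\Omega,\quad\|x\|_1-\|\bar x\|_1\le\langle z,x-\bar x\rangle\quad\Longrightarrow\quad\|x-\bar x\|_2\le2\mathcal E/\epsilon. \tag{5.3}$$

Suppose the conclusion fails, and put $v=x-\bar x$. Then $\|Av\|_2\le\epsilon\|v\|_2$ and $\sigma\le\epsilon\sqrt s\|v\|_2$. Take $w=v/\ell_0$ from Proposition 2.1(i). For $i\in S$, choose $\varsigma_i\in\{\pm1\}$ with $\varsigma_i\bar x_i=|\bar x_i|$. Put $r_i=0$ if $z=0$, and $r_i=|\bar x_i|$ otherwise. Then
$$\sum_{i\in S}\varsigma_iv_i+\|v_{S^c}\|_1-2\sigma\le\|x\|_1-\|\bar x\|_1\le\sum_{i\in S}\varsigma_ir_iv_i+\epsilon\sqrt s\,\|v\|_2 .$$
Dividing by $\ell_0$ and using (5.2) and (2.5), we get
$$-C\epsilon s\le q\sum_{i\in S}|1-r_i||w_i|-q\|w_{S^c}\|_1\le(\theta-t+C\epsilon)s+\frac{q^2}{4u}\|\bar x\|_2^2\le\Big(C\epsilon-\frac{q^2\eta}{4u}\Big)s .$$
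This is impossible for small $\epsilon$, which proves (5.3).

Let $B$ be the closed ball of radius $\epsilon\sqrt s/2$ about $\bar x$. We have $\|\bar x-\bar x_s\|_2^2\le\sigma\|\bar x\|_2/\sqrt s\le\kappa_0c_0s$. For small $c_0$, therefore, (5.3) applies to every $z\in B\cup\{0\}$, and its conclusion places $x$ in the interior of $B$. Set $C_0=2/\epsilon$.

(i) Suppose $x^j\in B\cup\{0\}$. Consider the feasible points at which the objective in (5.1) is no larger than at $\bar x$. By (5.3), they form a nonempty compact subset of $B$. So $x^{j+1}$ exists and obeys the stated bound, and induction applies.

For $j\ge1$, comparing $x^{j+1}$ with $x^j$ in (5.1) gives the usual descent inequality [10]
$$\mathcal R_1(x^j)-\mathcal R_1(x^{j+1})\ge\tfrac12\|x^{j+1}-x^j\|_2^2 .$$
Since $\mathcal R_1$ is bounded on $B$, we have $x^{j+1}-x^j\to0$. Passing to the limit in (5.1) along a subsequence shows that cluster points are critical.

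(ii) Let $x$ minimize $\mathcal R_1$ over $\Omega\cap B$. The inequality $\mathcal R_1(x)\le\mathcal R_1(\bar x)$ is the hypothesis of (5.3) with $z=(x+\bar x)/2\in B$. Hence $x$ satisfies the bound and lies in the interior of $B$. It is therefore a local minimizer on $\Omega$. ∎

### 5.2 On the sharpness of the parameter range

**Proposition 5.1.** *Assume (2.1), and let $\alpha,\eta>0$. For every sufficiently large $s$, there are a matrix $A$ of full row rank with $\delta_k\le\delta$, a vector $d\in\ker A$, and an $s$-sparse $\bar x$ such that*
$$\alpha^2\|\bar x\|_2^2<(\kappa_0^2+\eta)s$$
*and the directional derivative $\mathcal R_\alpha'(\bar x;d)$ is negative. Consequently, with exact data, $\bar x$ is not a local minimizer of (1.1), and no sequence generated by (5.1) converges to it.*

*Proof.* Let $\alpha=1$, and use the construction (3.8).

If $\delta\ge1/5$, take $a=\max\{1,q/(2u)\}$, so that $\theta=1+qa-ua^2$. Put $\bar x_1=(2u/q)\sqrt{fs}$ and $\bar x_2=\dots=\bar x_s=-1/s$, with all other entries zero. Then
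$$\frac{\mathcal R_1'(\bar x;d)}s\to N_*-\frac{2uf}q-a=\frac{t-\theta-uf}q,\qquad\frac{\|\bar x\|_2^2}s\to\frac{4u}{q^2}\,uf .$$
Choose $uf$ slightly larger than $t-\theta$.

If $\delta<1/5$, take $a=1$. Put $\bar x_i=(2u/q)d_i$ for $i\le s$, with all other entries zero. Then
$$\frac{\mathcal R_1'(\bar x;d)}s\to\frac{t-\theta-u(f+1)}q,\qquad\frac{\|\bar x\|_2^2}s\to\frac{4u}{q^2}\,u(f+1).$$
Choose $u(f+1)$ slightly larger than $t-\theta$. This is possible with $f>0$ because $t\ge4$.

The function $\|\cdot\|_1-\langle\bar x,\cdot\rangle$ has the same directional derivatives at $\bar x$ as $\mathcal R_1$, so $\bar x$ is not critical. The limit of a convergent sequence generated by (5.1) is always critical, which proves the last assertion. ∎

## 6 Conclusion

We have determined how large the springback parameter may be under the restricted isometry property. Admissible points are accurate when $\alpha\|x\|_2<\kappa\sqrt s$. For sufficiently small noise and signal tail, the DCA is accurate when $\alpha\|\bar x\|_2<\kappa_0\sqrt s$. In both cases the error is linear in the noise level and in the distance to sparsity.

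Both constants are optimal as worst-case bounds valid for all sparsity levels. A particular matrix, or a small fixed $s$, may allow more. For $4/3\le t<4$ and $\delta<3/11$, the guarantees apply with $\delta$ replaced by $3/11$, but we have not determined the optimal constants there.
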